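# A primal–dual interior point method can jam on strongly convex problems

Claude

*Autonomous unpublished manuscript*

Reduction methods for semi-infinite programming (SIP) may solve their finite subproblems by primal–dual Newton steps that are controlled only by the fraction-to-the-boundary rule and by the KKT residuals. We show that this iteration can converge to a non-KKT point of a convex problem with a strongly convex objective and a Slater point. This happens although every step passes an Armijo test on each residual.

For all fractions sufficiently close to one, the failure occurs with exact Hessians, at most seven variables, linear constraints and a single convex quadratic constraint. It occurs with feasible or infeasible iterates, and with common or separate step sizes. For an arbitrary fraction, we obtain failure of the infeasible method with a common step size in two settings: exact Hessians and constraints with Lipschitz gradients, or quadratic constraints and bounded, uniformly positive definite Hessian approximations. In each case, the problem and the starting point are constructed from the parameters of the method.

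**Keywords:** convex optimization; semi-infinite programming; interior point; filter method; line search; counterexample

**AMS Subject Classifications:** 90C25; 90C34; 90C51

## 1. Introduction

Convex problems on which a Newton primal–dual interior point method fails are constructed. The question arises in reduction methods for the SIP problem

$$\min f(x)\ \text{ subject to } g(x,t)\le 0\ \text{ for all } t\in T. \tag{P}$$

Pereira, Costa and Fernandes [15] replace $T$ by the local maximizers of $g(x,\cdot)$ and apply primal–dual Newton steps to the resulting finite problem. Their steps obey the fraction-to-the-boundary rule and are judged by a filter built from the KKT residuals. No lower bound is imposed on the products of slacks and multipliers. Their analysis assumes that a restoration phase always succeeds, and that phase consists of the same Newton steps with Armijo tests on the residuals. It is therefore natural to ask whether such steps converge on their own, at least for convex problems.

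Established convergence results use an additional device. Kojima, Megiddo and Mizuno [7] use special step rules, and Monteiro [11] uses a potential function. El-Bakry et al. [6] and Ulbrich, Ulbrich and Vicente [16] impose centrality conditions. Wächter and Biegler [18] reset the multipliers. The basic methods in the textbooks [3, Section 11.7] and [12, Chapter 19] have no such device.

The best-known failure is due to Wächter and Biegler [17]. Their example is nonconvex, and its linearized constraints are inconsistent with the bounds. That cannot happen for convex inequalities with a Slater point, because such a point strictly satisfies every linearization. Other failures on nonconvex problems are given in [4,8,10]. For linear programs, failures are known for affine scaling, which has no centring term [9], and for a method with a corrector [5]. Counterexamples for other methods of smooth convex optimization appear in [2]. We know of no earlier convex example in which centred primal–dual Newton steps reduce all the residuals and converge to a non-solution.

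We prove two results. In both, the objective is a strongly convex quadratic whose unconstrained minimizer is strictly feasible.

* Theorem 4.3 concerns exact Hessians and problems with at most seven variables, in which one constraint is convex quadratic and the others are linear. It applies when the fraction $\tau$ exceeds an absolute constant smaller than one. It also applies to rules such as $\tau=\max\{0.99,1-\mu\}$, where $\mu$ is the average complementarity. Feasible and infeasible iterates, and common and separate step sizes, are all covered.
* Theorem 4.5 concerns the infeasible method with a common step size and any $\tau\in(0,1)$, including the value $0.95$ of [15]. It needs either constraints whose Hessians are discontinuous at the limit, or Hessian approximations of the kind allowed in [15].

We prescribe a self-similar sequence of iterates and then fit a problem to it, an approach taken from Powell [14] and Mascarenhas [9,10]. The passage from the limiting sequence to an exact one uses Perron's method for stable manifolds [13]. The main new tool is Lemma 4.1, which shows that ten linear constraints can reproduce any admissible, nearly constant table of inner products between slacks and multipliers at different iterations.

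Section 2 describes the method. Section 3 reduces failure to a finite system of equations, and Section 4 solves that system. Section 5 returns to SIP and states the limits of the results. The lemmas are proved in the Appendix.

## 2. The reduced problem and the interior point method

When the relevant maximizers $t_l(x)$ are finite in number and nondegenerate, (P) is locally equivalent to the reduced problem [1,15]

$$\min f(x)\ \text{ subject to } g_l(x)\equiv g(x,t_l(x))\le0,\quad l=1,\dots,L. \tag{1}$$

Let $w>0$ be the slacks and $y>0$ the multipliers, and let $W$ and $Y$ be the corresponding diagonal matrices. The vector of ones is $e$, and the columns of $\nabla g$ are the constraint gradients. Define

$$\sigma=\nabla f(x)+\nabla g(x)y,\qquad \rho=g(x)+w,\qquad \gamma_{\hat\mu}=WYe-\hat\mu e,\qquad \mu=w^Ty/L .$$

The search direction solves

$$B\Delta x+\nabla g\,\Delta y=-\sigma,\qquad \nabla g^T\Delta x+\Delta w=-\rho,\qquad Y\Delta w+W\Delta y=-\gamma_{\hat\mu}, \tag{2}$$

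where $B$ is the exact Hessian $\nabla^2f+\sum_l y_l\nabla^2g_l$ or an approximation to it.

We consider two versions, labelled by $\chi\in\{0,1\}$. The *infeasible version* ($\chi=0$) uses the trial slacks $w(\alpha)=w+\alpha\Delta w$. The *feasible version* ($\chi=1$) starts from $w=-g(x)>0$ and uses $w(\alpha)=-g(x+\alpha\Delta x)$.

**Algorithm 2.1** (Primal–dual Newton iteration)

Given $x^0$, $w^0>0$, $y^0>0$ and rules $\hat\mu(\cdot)$, $\tau(\cdot)$, repeat for $i=0,1,\dots$:

1. Set $\hat\mu^i=\hat\mu(\mu^i)$ and $\tau^i=\tau(\mu^i)$, and solve (2).
2. Let $\alpha_P$ be the largest $\alpha\in(0,1]$ with $w(\alpha)\ge(1-\tau^i)w^i$. Let $\alpha_D$ be the largest $\alpha\in(0,1]$ with $y^i+\alpha\Delta y\ge(1-\tau^i)y^i$.
3. If a common step size is used, replace both numbers by their minimum.
4. Set $x^{i+1}=x^i+\alpha_P\Delta x$, $w^{i+1}=w(\alpha_P)$ and $y^{i+1}=y^i+\alpha_D\Delta y$.

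The first trial point in [15] is that of the infeasible version with a common step size, $\hat\mu=0.1\mu$ and $\tau=0.95$.

**ASSUMPTION 2.2** *There is $\bar\mu>0$ such that $\hat\mu(\cdot)$ and $\tau(\cdot)$ are continuously differentiable near $\bar\mu$, with $0<\hat\mu(\bar\mu)<\bar\mu$ and $\kappa:=1-\tau(\bar\mu)\in(0,1)$.*

This covers a fixed barrier parameter, as well as $\hat\mu=\delta_c\mu$ with $\delta_c\in(0,1)$.

**DEFINITION 2.3** Let $\eta\in(0,1)$, and let $\alpha^i=\max\{\alpha_P,\alpha_D\}$ at iteration $i$. Algorithm 2.1 *jams* on a problem if, from some starting point, it generates a bounded sequence $u^i=(x^i,w^i,y^i)$ with the following properties.

(i) $\sum_i\alpha^i<\infty$, $\mu^i\to\bar\mu$, and $x^i$ converges to a point that is not a KKT point. For $\chi=0$, this point is infeasible.

(ii) At every iteration $\|WYe\|$ decreases, and

$$\|r(u^{i+1})\|^2\le(1-2\eta\alpha^i)\,\|r(u^i)\|^2\qquad\text{for } r=\sigma,\ \rho,\ \gamma_{\hat\mu^i}. \tag{3}$$

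By (3), an Armijo search with constant $\eta$ on any of these squared residuals, or on a nonnegative combination of them, accepts every first trial step.

## 3. Self-similar cycles

Near a jamming point, some slacks and the step sizes will shrink by a fixed factor every $P$ iterations, while the multipliers repeat. The next definition describes the limit of this behaviour. For any sequence we write $dv^k=v^{k+1}-v^k$. Scalar sequences are usually indexed by subscripts.

**DEFINITION 3.1** A *cycle* with period $P$ consists of:

* numbers $q_0>0$ and $\nu$, with $\lambda=\nu^2\in(0,1)$;
* a $C^1$ map $q:\mathbb R^r\to\mathbb R^p$ with convex components and $q(\nu\xi)=\lambda q(\xi)$;
* a vector $\bar\rho\in\mathbb R^p$, and a matrix $A$ of full column rank whose range contains a positive vector of $\mathbb R^p$;
* points $\xi^k$, $w^k>0$, $y^k>0$ for $0\le k\le P$, such that $q$ is $C^\infty$ near each $\xi^k$ and
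$$(\xi^P,w^P,y^P)=(\nu\xi^0,\lambda w^0,y^0);$$
* numbers $\alpha_k>0$ and symmetric positive definite matrices $B_k$, for $0\le k<P$.

With $m^k=q(\xi^{k+1})-q(\xi^k)-\nabla q(\xi^k)^Td\xi^k$, the following conditions must hold for $0\le k<P$.

**(C1)** $Y^k(dw^k+\chi m^k)+W^kdy^k=\alpha_ke$.

**(C2)** $A^Tdy^k=0$ and $B_kd\xi^k+\nabla q(\xi^k)dy^k=0$.

**(C3)** The range of $A$ contains $dw^k+\nabla q(\xi^k)^Td\xi^k+\alpha_k\bar\rho$ if $\chi=0$, and contains $w^k+q(\xi^k)$ if $\chi=1$.

**(C4)** All ratios $w_l^{k+1}/w_l^k$ and $y_l^{k+1}/y_l^k$ are at least $\kappa$. For a common step size, exactly one of them equals $\kappa$. For separate step sizes, exactly one slack ratio and one multiplier ratio equal $\kappa$. If $\chi=1$, a slack ratio equal to $\kappa$ belongs to a component with $q_l\equiv0$.

The cycle is *exact* if $B_k=q_0I+\sum_ly_l^k\nabla^2q_l(\xi^k)$ for all $k$.

**LEMMA 3.2** *Suppose that Assumption 2.2 holds and that a cycle exists. For every $\eta\in(0,1)$ there are $z^*$, $b$ and $N$ such that Algorithm 2.1 jams on the problem*

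$$\begin{aligned}\min_{x=(z,\xi,\zeta)}\quad&\tfrac12\|z-z^*\|^2+\tfrac12q_0\|\xi\|^2+\tfrac12\zeta^2\\ \text{subject to}\quad&Az+q(\xi)+b\le0,\qquad \zeta\le j\quad(j=1,\dots,N),\end{aligned}\tag{4}$$

*and $(z^*,0,0)$ is strictly feasible. For an exact cycle, the algorithm uses exact Hessians. Otherwise it uses $B=\operatorname{diag}(I,B_k,1)$ at the iterations $i\equiv k\pmod P$.*

The bounds on $\zeta$ keep $\mu$ positive. The obstacle to finding a cycle appears when (C1)–(C3) are combined:

$$(w^{k+1})^Ty^{k+1}-(w^k)^Ty^k=p\alpha_k+(d\xi^k)^TB_kd\xi^k-\begin{cases}\alpha_k\bar\rho^Tdy^k,&\chi=0,\\ (y^{k+1})^Tm^k,&\chi=1.\end{cases}$$

The centring term and the Hessian term both increase the small products, so the last term must outweigh them over a period. For $\chi=0$, we make $\bar\rho^Ty$ rise during longer steps and fall during shorter ones. For $\chi=1$, we make a multiplier grow sharply during a step with a large linearization error.

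## 4. Failure of global convergence

### 4.1. Preliminary results

In this subsection and the next, the period is five and

$$(\alpha_0,\dots,\alpha_4)=(3,3,4,3,3),\qquad \alpha_{k+5}=\lambda\alpha_k .$$

The first lemma supplies the linear constraints.

**LEMMA 4.1** *There are $\delta,c>0$ with the following property. Let $0<\varepsilon<\delta$, $1-\delta<\lambda<1$, $0<\kappa<c\varepsilon$ and $\kappa'\in\{\kappa,2\kappa\}$. Suppose that the numbers $S_{k,j}$, $k,j\in\mathbb Z$, satisfy*

$$S_{k+5,j}=\lambda S_{k,j},\qquad S_{k,j+5}=S_{k,j},\qquad S_{k,k+1}+S_{k+1,k}-2S_{k,k}=10\alpha_k, \tag{5}$$

*and that $|\varepsilon S_{k,j}-1|<\delta$ for $0\le k,j\le4$. Then there are positive vectors $\hat w^k,\hat y^k\in\mathbb R^{10}$, with $\hat w^{k+5}=\lambda\hat w^k$ and $\hat y^{k+5}=\hat y^k$, such that*

$$\hat Y^kd\hat w^k+\hat W^kd\hat y^k=\alpha_ke,\qquad(\hat w^k)^T\hat y^j=S_{k,j}\qquad\text{for all }k,j.$$

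*At each step, one slack ratio equals $\kappa$, one multiplier ratio equals $\kappa'$, and all other ratios exceed $2\kappa$.*

The second lemma supplies the quadratic constraint. Its sums run over $k=0,\dots,4$.

**LEMMA 4.2** *For each $\chi\in\{0,1\}$ there is $q_0>0$ with the following property. For $\lambda$ near $1$ there are scalars $\bar w_k>0$, $\bar y_k>0$ and $\xi_k$, continuous in $\lambda$, with $(\xi_5,\bar w_5,\bar y_5)=(-\sqrt\lambda\,\xi_0,\lambda\bar w_0,\bar y_0)$ and*

$$\bar y_k\left(d\bar w_k+\tfrac\chi2(d\xi_k)^2\right)+\bar w_kd\bar y_k=\alpha_k,\qquad(q_0+\bar y_k)d\xi_k+\xi_kd\bar y_k=0 \tag{6}$$

*for $0\le k\le4$. Moreover, $G_\chi>0$ at $\lambda=1$, where*

$$\begin{aligned}G_0&=\frac{\bar y_3-\bar y_2}{32}\sum(d\xi_k)^2-\sum(q_0+\bar y_k)(d\xi_k)^2-176,\\ G_1&=\sum\left(\tfrac12\bar y_{k+1}-q_0-\bar y_k\right)(d\xi_k)^2-176 .\end{aligned}$$

### 4.2. Problems with one quadratic constraint

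The two lemmas combine to give the main result.

**THEOREM 4.3** *There is an absolute constant $\kappa_0>0$ with the following property. Suppose that Assumption 2.2 holds with $\kappa<\kappa_0$, and let $\eta\in(0,1)$. Fix either version of Algorithm 2.1, with exact Hessians and with either common or separate step sizes. Then the algorithm jams on a problem with at most seven variables such that*

(a) *the objective is a strongly convex quadratic whose unconstrained minimizer is strictly feasible;*

(b) *one constraint is convex quadratic and all the others are linear.*

*Proof* Take the sequences of Lemma 4.2 with $\lambda<1$ close to $1$. We complete them to an exact cycle.

If $\chi=0$, define

$$v_0=-1,\qquad dv_k=-(d\bar w_k+\xi_kd\xi_k+\alpha_k\varrho),$$

where the scalar $\varrho$ is chosen so that $v_5=\lambda v_0$. If $\chi=1$, put $\varrho=0$ and $v_k=-\bar w_k-\xi_k^2/2$. In both cases $v_0<0$, $v_5=\lambda v_0$, and the $v_k$ are continuous in $\lambda$ up to $\lambda=1$.

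Next define $c_0,\dots,c_5$ by

$$dc_k=10\alpha_k-v_kd\bar y_k-\bar y_kdv_k,\qquad c_5=\lambda c_0. \tag{7}$$

Since $\sum\alpha_k=16$, this means that

$$(1-\lambda)c_0=\sum(v_kd\bar y_k+\bar y_kdv_k)-160. \tag{8}$$

We evaluate the right-hand side of (8) at $\lambda=1$. There the sequences $v_k\bar y_k$, $\bar w_k\bar y_k$ and $\xi_k^2$ are periodic. Hence the sum in (8) equals $-\sum dv_k\,d\bar y_k$, and (6) gives

$$\sum d\bar w_k\,d\bar y_k=-16+\tfrac\chi2\sum\bar y_k(d\xi_k)^2,\qquad \xi_kd\xi_k\,d\bar y_k=-(q_0+\bar y_k)(d\xi_k)^2 .$$

For $\chi=0$ we also have

$$16\varrho=-\sum\xi_kd\xi_k=\tfrac12\sum(d\xi_k)^2,\qquad \sum\alpha_kd\bar y_k=\bar y_3-\bar y_2 .$$

For $\chi=1$ we have $-dv_k=d\bar w_k+\xi_kd\xi_k+\frac12(d\xi_k)^2$. Substitution shows that, in both cases, the right-hand side of (8) equals $G_\chi>0$.

Consequently $c_0\to+\infty$ as $\lambda\uparrow1$, while $c_k-c_0$, $v_k$ and $\bar y_k$ stay bounded. Extend these sequences by $c_{k+5}=\lambda c_k$, $v_{k+5}=\lambda v_k$ and $\bar y_{k+5}=\bar y_k$, and set

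$$\varepsilon=1/c_0,\qquad S_{k,j}=c_k+v_k\bar y_j .$$

Equation (7) gives (5), and $\varepsilon S_{k,j}\to1$ for $0\le k,j\le4$.

Fix $\lambda$ so close to $1$ that the hypotheses of Lemma 4.1 on $\varepsilon$, $\lambda$ and $S$ hold. Then choose $\kappa_0\le c\varepsilon$ smaller than all the ratios $\bar w_{k+1}/\bar w_k$ and $\bar y_{k+1}/\bar y_k$. These choices depend only on $\chi$, so the smaller of the two values of $\kappa_0$ is an absolute constant.

Apply Lemma 4.1, with $\kappa'=2\kappa$ for a common step size and $\kappa'=\kappa$ for separate step sizes. In $\mathbb R^{11}$, with last unit vector $e_{11}$, put

$$w^k=(\hat w^k,\bar w_k),\quad y^k=(\hat y^k,\bar y_k),\quad a^k=(\hat w^k,-v_k),\quad q(\xi)=\tfrac12\xi^2e_{11},\quad\bar\rho=\varrho e_{11}.$$

Let $\nu=-\sqrt\lambda$ and $B_k=q_0+\bar y_k$. Let the columns of $A$ be a basis of the span of $a^0,\dots,a^4$. This span contains the positive vector $a^0$, as well as $a^5=\lambda a^0$.

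Conditions (C1) and (C4) follow from the two lemmas and the choice of $\kappa_0$. The product $(a^k)^Ty^j=c_k$ does not depend on $j$, so $A^Tdy^j=0$. Together with (6), this proves (C2). The vector in (C3) equals $a^{k+1}-a^k$ for $\chi=0$, and equals $a^k$ for $\chi=1$.

Thus we have an exact cycle, and Lemma 3.2 applies. In (4), the vector $z$ has at most five components, while $\xi$ and $\zeta$ are scalars. ■

For $\hat\mu=\delta_c\mu$, the theorem covers the rules $\tau=\max\{\tau_{\min},1-\mu\}$ and $\tau=\max\{\tau_{\min},1-\hat\mu\}$ for every $\tau_{\min}<1$. It suffices to take $\bar\mu$ small.

### 4.3. Arbitrary fraction to the boundary

For a general $\tau$, we lower one product gradually over a long period and restore it in a single step.

**LEMMA 4.4** *For every $\kappa\in(0,1)$ there are $P\ge3$, $\lambda\in(0,1)$, numbers $\alpha_k>0$, vectors $a>0$ and $\bar\rho$, and positive vectors $w^k,y^k$ with $(w^P,y^P)=(\lambda w^0,y^0)$, such that (C1) and (C4) hold for $\chi=0$ and a common step size, and*

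$$a^Tdy^k=0,\qquad E_k:=(dw^k+\alpha_k\bar\rho)^Tdy^k>0\qquad(0\le k<P).$$

**THEOREM 4.5** *Suppose that Assumption 2.2 holds, with any $\kappa\in(0,1)$, and let $\eta\in(0,1)$. In each of the following settings, the infeasible version of Algorithm 2.1 with a common step size jams on a problem with property* (a) *of Theorem 4.3.*

(i) *There are three variables and exact Hessians are used. The constraints are convex, have Lipschitz gradients, and are $C^\infty$ off a hyperplane that contains the limit but no iterate.*

(ii) *The constraints are convex quadratic or linear, and $B$ runs periodically through finitely many suitably chosen symmetric positive definite matrices.*

*Proof* Take the data of Lemma 4.4, and put $A=a$, $q_0=1$, $\nu=\sqrt\lambda$ and $c^k=dw^k+\alpha_k\bar\rho$. It remains to choose $\xi^k$, $q$ and $B_k$ so that (C3) and the second equation of (C2) hold.

(i) Extend $c^k$ and $E_k$ to $k\in\mathbb Z$ by $c^{k+P}=\lambda c^k$ and $E_{k+P}=\lambda E_k$. Define

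$$\xi_k=\sum_{j\ge k}\sqrt{E_j},\qquad s^k=c^k/\sqrt{E_k}+C\xi_ka .$$

Both sequences are multiplied by $\nu$ over a period, and $\xi_k$ is strictly decreasing. For large $C$, every component of $s^k$ is therefore positive and strictly decreasing in $k$.

Choose $q_l'$ on $(0,\infty)$ to be $C^\infty$, nondecreasing, equal to $s_l^k$ near $\xi_k$, and such that $q_l'(\nu\xi)=\nu q_l'(\xi)$. Extend it as an odd function, and set $q_l(0)=0$. Then $q_l$ is convex. Its second derivative is invariant under $\xi\mapsto\nu\xi$, and so is bounded. It vanishes at every $\xi_k$, so the exact matrices are $B_k=1$. Since $d\xi_k=-\sqrt{E_k}$, we obtain

$$d\xi_k+(s^k)^Tdy^k=0,\qquad c^k+s^kd\xi_k=-C\xi_k\sqrt{E_k}\,a .$$

These are the required conditions.

(ii) Let $\xi^0,\dots,\xi^{P-1}$ be the standard basis of $\mathbb R^P$, and let $\xi^P=\nu\xi^0$. Put

$$q_l(\xi)=\tfrac12\sum_{k=0}^{P-1}(c_l^k+Ca_l)\,(\xi^T\xi^k)^2,$$

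which is convex for large $C$. Then $c^k+\nabla q(\xi^k)^Td\xi^k=-Ca$, which gives (C3). Also $\nabla q(\xi^k)dy^k=E_k\xi^k$. The vectors $d\xi^k$ and $-E_k\xi^k$ have inner product $E_k>0$. Hence some symmetric positive definite $B_k$ maps the first to the second, and (C2) holds.

In both cases Lemma 3.2 completes the proof. ■

## 5. Consequences for the reduction method and conclusions

The problems of Theorem 4.3 are reduced problems of SIPs whose constraints are affine in $x$. For an affine function $\ell$ and $|\xi|<1$,

$$\ell(x)+\tfrac12\xi^2=\max_{|t|\le1}\left\{\ell(x)+t\xi-\tfrac12t^2\right\},\qquad \ell(x)=\max_{|t|\le1}\left\{\ell(x)-\tfrac12t^2\right\}.$$

Assigning a separate interval to each constraint gives a problem (P) in which all maximizers are nondegenerate near the limit point. The failure therefore persists with an exact reduction and an exact multi-local procedure.

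Along the jamming sequences, both filter entries of [15], namely $\|\rho\|+\|WYe\|$ and $\|\sigma\|^2$, decrease to positive limits. Every step passes the Armijo tests of the restoration phase, with the barrier parameter held fixed during the test. Yet, from a sufficiently late iterate, no later one improves either entry by the fixed filter margin. This does not contradict Theorem 4.26 of [15], which assumes successful restoration. It shows that convexity, a strongly convex objective and Slater's condition do not guarantee that such steps reach the margin. A convergence theorem for this class needs a further safeguard or a further hypothesis.

The results have three limits. First, they do not apply to methods that enforce centrality, reset the multipliers, or require a barrier merit function to decrease at every step. Second, we construct particular starting points, and do not claim that failure occurs from an open set. Third, the constant $\kappa_0$ given by the proof is small and has not been estimated. Whether exact Newton steps can jam on a strongly convex, quadratically constrained problem with $\tau=0.95$ is left open.

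## Appendix

### Proof of Lemma 3.2

*Step 1: the problem.* Let $\hat\mu_*=\hat\mu(\bar\mu)$. Replace $\alpha_k$ by $\alpha_k/\hat\mu_*$ and $\bar\rho$ by $\hat\mu_*\bar\rho$. Condition (C3) is unchanged, and the right-hand side of (C1) becomes $\alpha_k\hat\mu_*e$.

Choose $z_a$ with $a=Az_a>0$. Put $b=\bar\rho+C_1a$ if $\chi=0$, and $b=0$ if $\chi=1$. Put $z^*=-C_2z_a$. The constants $C_1$, $C_2$ and $N$ are fixed in Step 4. They are taken so large that $Az^*+b<0$, and that $b>0$ when $\chi=0$. Since $q(0)=0$, the point $(z^*,0,0)$ is strictly feasible. By convexity, it is the only KKT point of (4).

By (C3), there are $z^0,\dots,z^P$ such that

$$A\,dz^k+\nabla q(\xi^k)^Td\xi^k+dw^k+\chi m^k=-\alpha_kb,\qquad z^P=\lambda z^0. \tag{9}$$

Indeed, for $\chi=0$ we solve for the $dz^k$ and take $z^0=-\sum dz^k/(1-\lambda)$. For $\chi=1$ we solve $Az^k=-w^k-q(\xi^k)$.

From now on, $w,y$ refer to the first $p$ constraints, and $w',y'$ to the bounds on $\zeta$. The reference values for the latter block are

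$$\zeta=0,\qquad w_j'=j,\qquad y_j'=\bar v/j,\qquad \bar v=(p+N)\bar\mu/N .$$

*Step 2: rescaling.* Let $h$ be a positive integer power of $\nu$, and let $s=h^2$. Substitute

$$z=s\tilde z,\quad\xi=h\tilde\xi,\quad w=s\tilde w,\quad\Delta\xi=\Delta\tilde\xi/h,\quad\Delta y=\Delta\tilde y/s,\quad\alpha=s\tilde\alpha .$$

We have $q(\xi)=sq(\tilde\xi)$, $\nabla q(\xi)=h\nabla q(\tilde\xi)$ and $\nabla^2q_l(\xi)=\nabla^2q_l(\tilde\xi)$. With $B_\xi$ denoting the $\xi$-block of $B$, system (2) becomes

$$\begin{aligned}A^T\Delta\tilde y&=-s(\Delta z+s\tilde z-z^*+A^Ty),\\ B_\xi\Delta\tilde\xi+\nabla q(\tilde\xi)\Delta\tilde y&=-s(q_0\tilde\xi+\nabla q(\tilde\xi)y),\\ A\Delta z+\nabla q(\tilde\xi)^T\Delta\tilde\xi+\Delta w&=-b-s(A\tilde z+q(\tilde\xi)+\tilde w),\\ Y\Delta w+\tilde W\Delta\tilde y&=\hat\mu e-s\tilde WYe.\end{aligned}\tag{10}$$

There is also a separate nonsingular system for $(\Delta\zeta,\Delta w',\Delta y')$. The two systems are coupled only through $\mu=(s\tilde w^Ty+w'^Ty')/(p+N)$.

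At $s=0$, system (10) is nonsingular. To see this, note that a solution of the homogeneous system satisfies

$$\Delta\tilde\xi^TB_\xi\Delta\tilde\xi=\Delta\tilde y^T\Delta w=-\Delta\tilde y^TY^{-1}\tilde W\Delta\tilde y .$$

Hence $\Delta\tilde\xi$, $\Delta\tilde y$ and $\Delta w$ vanish. So does $\Delta z$, because $A$ has full column rank.

Take $s=0$, the $k$th point of the cycle, and the reference values of Step 1. Then $\mu=\bar\mu$. By (C1), (C2) and (9), the solution of (10) is

$$(\Delta z,\Delta\tilde\xi,\Delta w,\Delta\tilde y)=(dz^k,\ d\xi^k,\ dw^k+\chi m^k,\ dy^k)/\alpha_k .$$

By (C4), near this point and for small $s>0$, each step size is determined by one fixed component. It has the form $\tilde\alpha=-\tau\tilde w_l/\Delta w_l$ or $\tilde\alpha=-\tau y_l/\Delta\tilde y_l$, and it equals $\alpha_k$ at the point itself. Neither the restriction $\alpha\le1$ nor the block $(w',y')$ limits the step, because that block moves by $O(s)$.

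Thus one iteration is a $C^1$ function of $s$ and of the scaled state $X=(\tilde z,\tilde\xi,\tilde w,y,\zeta,w',y')$, and this function extends to a neighbourhood of $s=0$. For $\chi=1$, the slacks are functions of the primal variables and are omitted from $X$.

Let $\Phi(X,s)$ be the result of $P$ iterations, followed by division of $\tilde z,\tilde w$ by $\lambda$ and of $\tilde\xi$ by $\nu$. If $X_*$ is the state at $k=0$, then $\Phi$ is $C^1$ near $(X_*,0)$ and $\Phi(X_*,0)=X_*$.

*Step 3: an exact orbit.* We find $j_0$ and a sequence $X_j\to X_*$ with $X_{j+1}=\Phi(X_j,\lambda^{j_0+j})$.

Let $M=\partial_X\Phi(X_*,0)$. Choose $\vartheta\in(\lambda,1)$ different from the modulus of every eigenvalue of $M$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\vartheta$. On sequences with norm $\sup_{j\ge0}\vartheta^{-j}\|F_j\|$, the operator

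$$(\mathcal KF)_j=\sum_{n<j}M^{j-1-n}\Pi_-F_n-\sum_{n\ge j}M^{j-1-n}\Pi_+F_n$$

is bounded, where negative powers are taken on the range of $\Pi_+$. It satisfies $(\mathcal KF)_{j+1}=M(\mathcal KF)_j+F_j$.

The remainder $R(D,s)=\Phi(X_*+D,s)-X_*-MD$ satisfies $R(0,s)=O(s)$. Its Lipschitz constant in $D$ is arbitrarily small near $(0,0)$. For large $j_0$, the map

$$(D_j)_j\mapsto\mathcal K\big(R(D_j,\lambda^{j_0+j})\big)_j$$

is therefore a contraction of a small ball into itself. Its fixed point gives $X_j=X_*+D_j$.

Undoing the scaling with $h=\nu^{j_0+j}$ gives a bounded run of Algorithm 2.1. Its step sizes are $s(\alpha_k+o(1))$, so they are summable and $\alpha_P/\alpha_D\to1$. Moreover, $\mu^i\to\bar\mu$ and $x^i\to0\ne(z^*,0,0)$. For $\chi=0$, the limit is infeasible because $b>0$. This proves (i) of Definition 2.3.

*Step 4: the residuals.* Write $\alpha=\alpha^i$, and mark the next iterate by $+$. Below, $K$ denotes constants that depend only on the cycle and on $\hat\mu_*$, and not on $C_1$, $C_2$ or $N$. The estimates hold for large $i$, because the scaled values of $(\xi,w,y)$ converge to the cycle.

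For $\chi=1$ we have $\rho=0$. For $\chi=0$,

$$\|\rho^+-(1-\alpha_P)\rho\|=s\|m^k\|+o(s)\le K\alpha,\qquad\|\rho\|\to\|b\| .$$

Hence (3) eventually holds for $\rho$ if $(1-\eta)\|b\|>K$. We fix $C_1$ accordingly.

The $(z,\zeta)$-components of $\sigma$ are affine in the variables. They are therefore multiplied by $1-\alpha$, up to an error $o(\alpha)$. The $z$-component tends to $A^Ty^0-z^*$. The $\xi$-component has squared norm at most $K\alpha$ before and after the step. Hence (3) eventually holds for $\sigma$ if $2(1-\eta)\|A^Ty^0-z^*\|^2>K$. We fix $C_2$ accordingly.

The first $p$ products $w_ly_l$ are at most $K\alpha$ before and after the step. The remaining products satisfy

$$(w_j'y_j')^+-\hat\mu^i=(1-\alpha)(w_j'y_j'-\hat\mu^i)+o(\alpha).$$

For $\gamma=\gamma_{\hat\mu^i}$, it follows that

$$\|\gamma^+\|^2\le\|\gamma\|^2-2\alpha N(\bar v-\hat\mu_*)^2+K\alpha+o(\alpha),\qquad\|\gamma\|^2\to N(\bar v-\hat\mu_*)^2+p\hat\mu_*^2 .$$

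Since $\bar v>\bar\mu>\hat\mu_*$, inequality (3) eventually holds for $\gamma$ if $2(1-\eta)N(\bar\mu-\hat\mu_*)^2>K+2p\hat\mu_*^2$. We fix $N$ accordingly.

Finally, $\|WYe\|^2$, taken over all constraints, changes by $-2\alpha N\bar v(\bar v-\hat\mu_*)+o(\alpha)<0$. Discarding finitely many periods gives (ii) of Definition 2.3. ■

### Proof of Lemma 4.1

*Step 1: scalar trajectories.* Fix $j\in\{0,\dots,4\}$ and put $\beta_n=\alpha_{j+n}$. Let $(\lambda_1,\lambda_2)$ be $(\lambda,1)$ or $(1,\lambda)$. We solve

$$V_nU_{n+1}+U_nV_{n+1}=2U_nV_n+\varepsilon\beta_n,\qquad0\le n\le4, \tag{11}$$

in the form

$$U=(1,\ \varepsilon\omega_1,\ \varepsilon\omega_2,\ \varepsilon\kappa\omega_2,\ \varepsilon\omega_4,\ \lambda_1),\qquad V=(V_0,\ V_1,\ V_2,\ V_3,\ \varepsilon\psi,\ \lambda_2V_0).$$

For $\varepsilon>0$, equations (11) are equivalent to

$$\begin{aligned}(2-\varepsilon\omega_1)V_0&=V_1-\varepsilon\beta_0,\\(2V_1-V_2)\omega_1&=V_1\omega_2-\beta_1,\\(V_3-(2-\kappa)V_2)\omega_2&=\beta_2,\\V_3\omega_4+\varepsilon\kappa\omega_2\psi&=2\kappa\omega_2V_3+\beta_3,\\ \lambda_1\psi+\lambda_2V_0\omega_4&=2\varepsilon\omega_4\psi+\beta_4 .\end{aligned}$$

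At $\varepsilon=\kappa=0$, $\lambda=1$ and $(V_1,V_2,V_3)=(1,\frac14,\frac34)$, this system is triangular and nonsingular in the unknowns $\omega_2,\omega_1,V_0,\omega_4,\psi$. Its solution is

$$\omega_2=4\beta_2,\quad\omega_1=\tfrac47(4\beta_2-\beta_1),\quad V_0=\tfrac12,\quad\omega_4=\tfrac43\beta_3,\quad\psi=\beta_4-\tfrac23\beta_3 .$$

These numbers are positive, because each $\beta_n$ is $3$ or $4$. By the implicit function theorem, there is a positive solution that depends smoothly on $(\varepsilon,\kappa,\lambda,V_1,V_2,V_3)$ near this point.

For positive $\varepsilon$ and $\kappa$, we have $U_3/U_2=\kappa$. Every other ratio of consecutive entries of $U$ or $V$ exceeds $2c\varepsilon$, for a constant $c\in(0,1)$.

*Step 2: ten components.* For each $j$ we define two components on the indices $j,\dots,j+5$, each with its own parameters:

* type I: $(\hat w^{j+n},\hat y^{j+n})=(U_n/\varepsilon,\ V_n)$, with $(\lambda_1,\lambda_2)=(\lambda,1)$ and free parameters $(V_1,V_2,V_3)=(V_1^j,V_2^j,V_3^j)$;
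* type II: $(\hat w^{j+n},\hat y^{j+n})=(V_n/\varepsilon,\ U_n)$, with $(\lambda_1,\lambda_2)=(1,\lambda)$, with $\kappa'$ in place of $\kappa$, and with $(V_1,V_2,V_3)=(Z^j,\frac14,\frac34)$, where $Z^j$ is free.

Extend them by $\hat w^{k+5}=\lambda\hat w^k$ and $\hat y^{k+5}=\hat y^k$. By (11), they satisfy $\hat Y^kd\hat w^k+\hat W^kd\hat y^k=\alpha_ke$. The assertion about ratios holds when $\kappa<c\varepsilon$.

*Step 3: the inner products.* We impose the twenty equations

$$\varepsilon(\hat w^k)^T\hat y^{k+n}=\varepsilon S_{k,k+n},\qquad0\le k\le4,\quad1\le n\le4, \tag{12}$$

on the twenty free parameters. The left-hand sides are smooth up to $\varepsilon=\kappa=0$, $\lambda=1$. At that point they equal, for $n=1,2,3,4$ respectively,

$$V_1^k,\qquad V_2^k+\tfrac34,\qquad V_3^k+\tfrac14,\qquad Z^{k-1},$$

where the last index is taken modulo five.

All of these equal $1$ when $(V_1^k,V_2^k,V_3^k,Z^k)=(1,\frac14,\frac34,1)$ for every $k$. The Jacobian with respect to the free parameters is a permutation matrix. The implicit function theorem therefore solves (12) whenever $\varepsilon$, $\kappa$ and $1-\lambda$ are small and all right-hand sides are close to $1$. This determines $\delta$.

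By periodicity, $(\hat w^k)^T\hat y^j=S_{k,j}$ whenever $j\not\equiv k\pmod5$. Summing the ten scalar equations gives

$$(\hat w^k)^T\hat y^{k+1}+(\hat w^{k+1})^T\hat y^k-2(\hat w^k)^T\hat y^k=10\alpha_k .$$

Comparison with (5) shows that the remaining entries agree as well. ■

### Proof of Lemma 4.2

Let $h>0$ be small, and let $K$ and $\psi$ be unknowns. Put $q_0=h^2$ and

$$(\bar y_0,\dots,\bar y_5)=\left(1,\ 2-h^3,\ \tfrac{21}5,\ K,\ h^{3+2\chi}\psi,\ 1\right),\qquad H_k=q_0+\bar y_k .$$

Define $\xi_0=1/h$ and $\xi_{k+1}=(2-H_{k+1}/H_k)\xi_k$. Then the second equation of (6) holds, and

$$\xi_1=\frac{h(1+h)}{1+h^2},\qquad h\xi_5=\frac{2H_4-H_0}{1+h^{1+2\chi}\psi}\cdot\frac{\xi_4}{h}.$$

The quantities $\xi_1/h,\dots,\xi_4/h$ and $h\xi_5$ are smooth at $h=0$, where they equal

$$1,\qquad-\tfrac1{10},\qquad-\tfrac1{10}\left(2-\tfrac{5K}{21}\right),\qquad-\tfrac15\left(2-\tfrac{5K}{21}\right),\qquad\tfrac15\left(2-\tfrac{5K}{21}\right).$$

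The closing condition for $\xi$ is

$$h\xi_5=-\sqrt\lambda. \tag{13}$$

At $(h,\lambda)=(0,1)$, it does not involve $\psi$ and has the simple root $K=147/5$.

The first equation of (6) reads

$$\bar w_{k+1}=\left(2-\frac{\bar y_{k+1}}{\bar y_k}\right)\bar w_k+\frac{\alpha_k}{\bar y_k}-\frac\chi2(d\xi_k)^2 .$$

Put $\bar w_1=14$ and use this formula for $k=1,2,3$. The resulting values are smooth at $h=0$. For $h=0$ and $K=147/5$, they are

$$\bar w_2=\tfrac1{10},\qquad\bar w_3=\tfrac{19}{42},\qquad\bar w_4=\tfrac{148}{147}.$$

The equation for $k=0$ is satisfied by

$$\bar w_0=h^{-3}\left(11+\tfrac\chi2(d\xi_0)^2\right)>0 .$$

With $\bar w_5=\lambda\bar w_0$, the equation for $k=4$ becomes

$$\psi D=3-\bar w_4,\qquad D=h^{3+2\chi}\left(\lambda\bar w_0-2\bar w_4+\tfrac\chi2(d\xi_4)^2\right). \tag{14}$$

The function $D$ is smooth at $h=0$, because $h\,d\xi_0$ and $h\,d\xi_4$ are. At $(h,\lambda)=(0,1)$, it equals $11$ for $\chi=0$ and $1/2$ for $\chi=1$. Since $148/147<3$, equation (14) has a positive root $\psi$ there.

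At this point, the Jacobian of (13)–(14) with respect to $(K,\psi)$ is triangular and nonsingular. We obtain a solution that is smooth in $(h,\lambda)$ near $(0,1)$, with all $\bar w_k$ and $\bar y_k$ positive for $h>0$.

Now let $\lambda=1$ and $h\downarrow0$. Then $h^2(d\xi_k)^2$ tends to $1$ for $k=0,4$, and to $0$ for $k=1,2,3$. Therefore

$$h^2G_0\to\frac{2}{32}\left(\frac{147}5-\frac{21}5\right)-1=\frac{23}{40},\qquad h^2G_1\to(1-1)+\left(\frac12-0\right)=\frac12 .$$

Fixing a sufficiently small $h>0$ completes the proof. ■
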